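# Feasible Degrees of Observability in Fuzzy Discrete Event Systems and a SETH-Optimal Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the supervisory control theory of Qiu and Liu, each event of a fuzzy discrete event system is observable to a degree, and each string is discounted by the lowest degree observed along it. We ask which vectors of degrees admit a supervisor that generates the discounted specification. We answer this for max-min automata, leaving strings with empty projection undiscounted. For a fixed set of observed events, the feasible vectors, if any, are those whose cuts belong to a closure system. Hence only the ranking of the degrees among themselves and against 0 and 1 matters, and every repairable vector has a unique least upgrade. We determine exactly which closure systems occur, and which vectors work for every system in which crisp observation works. For a specification automaton with $n$ crisp states, we test feasibility and compute the least upgrade in time $2^n$ times a polynomial. The base 2 is optimal under the Strong Exponential Time Hypothesis (SETH), even for a fixed plant with four events. The proof gives the same tight bound for universality of nondeterministic automata over two letters.

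## I. Introduction

A supervisor for a discrete event system restricts a plant so that it obeys a specification [1], often without seeing all of its events [2]. Lin and Ying [3] introduced *fuzzy discrete event systems* (FDESs) for plants whose states and transitions are matters of degree. Supervisory control of FDESs was developed by Qiu [4] and by Cao and Ying [5], who also treated crisp partial observation [6]. Later work includes the computation of extremal controllable languages [7] and control for simulation equivalence [8].

Qiu and Liu [9] made observation itself fuzzy. Each event receives a degree of observability, which may be read as the quality of its sensor. These degrees enter the closed loop through a *factor of observable projection*. For given degrees, [9] states controllability and observability conditions for the existence of a supervisor, and proposes a test based on computing trees.

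A designer, however, has to choose the sensors. This suggests a question that, to our knowledge, has not been considered: *for a given plant and specification, which degrees of observability admit a supervisor?* Its closest relative is crisp sensor selection, where finding a smallest sufficient set of observable events is NP-hard [10]. In the crisp setting, more observation never hurts. We shall see that improving one fuzzy sensor can make supervision impossible.

We work with max-min automata and the generated behavior. Our two departures from [9] are explained in Remarks 1 and 2. The results are as follows.

1. For a fixed set of observed events, the feasible vectors, if any, are described by inequalities $o(\sigma)\ge\min_{a\in A}o(a)$. They then include a least upgrade of any given vector (Theorem 1 and Corollary 1). We also prove exact converses (Theorem 3).
2. Suppose that all unobserved events are completely uncontrollable. Then the vectors that can always replace crisp observation are exactly those in which less controllable events are observed at least as well. Otherwise only the crisp vector has this property (Theorem 2).
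3. Feasibility and the least upgrade are computable in time $2^n$ times a polynomial, where $n$ is the number of crisp states of the specification (Theorem 4). The step count stated in [9] can exceed $(n!)^2$, and the test given there can accept an infeasible vector (Example 2).
4. Unless SETH fails, the base 2 cannot be lowered, even with four events (Theorem 5).

The last result rests on a bound for universality of nondeterministic finite automata (NFAs). The best earlier bound we know is due to Balun, Masopust and Osička [11], who strengthened [12]. It excludes time $2^{n/(2+\delta)}$ under SETH and needs a growing alphabet; fixed alphabets are left open in [11]. We exclude time $2^{(1-\delta)n}$ over two letters.

Section II recalls the model. Section III describes the feasible region. Section IV gives the test, its optimality and two applications, and Section V concludes. The two longer proofs are in the Appendices.

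## II. Preliminaries

Let $E$ be a finite nonempty set of events and $\epsilon$ the empty string. A *max-min automaton* has a finite set of crisp states, an initial vector $q_0$, and a square matrix for each event, with all entries in $[0,1]$. It generates the fuzzy language whose value at $a_1\cdots a_l$ is the largest entry of the fuzzy state $q_0\odot a_1\odot\cdots\odot a_l$, where $\odot$ is the max-min product. This value cannot increase when the string is extended. The automaton is *deterministic* if $q_0$ and each matrix row have at most one positive entry.

**Definition 1.** A *system* $(G,H,u)$ consists of a plant $G$ generating $L$, a specification automaton $H$ generating $K\le L$, and degrees of uncontrollability $u:E\to[0,1]$.

We assume $K(\epsilon)=L(\epsilon)=1$. Adding an isolated initial state achieves this without changing any other value. In algorithmic statements all input numbers are rational.

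An *observability vector* is a map $o:E\to[0,1]$. We write $O$ for its support and $o_\theta=\{a:o(a)\ge\theta\}$, $0<\theta\le1$, for its *cuts*. The crisp vector with support $O$ is $\mathbf 1_O$. The projection $P$ erases the events outside $O$, and $A(s)$ is the set of events occurring in $P(s)$. The factor of observable projection is
$$D(s)=\min\{o(a):a\in A(s)\},\qquad \min\emptyset=1 .$$
In the notation of [9], $K$, $u$ and $o$ are $pr(\widetilde K)$, $\widetilde\Sigma_{uc}$ and $\widetilde\Sigma_o$.

**Definition 2** ([9]). A *supervisor* is a map $S:P(E^*)\to[0,1]^E$. It is *admissible* if, for all $s\in E^*$ and $\sigma\in E$,
$$S(P(s))(\sigma)\ge D(s\sigma)\min\{u(\sigma),L(s\sigma)\}.\tag{1}$$
The closed-loop language is given by $L_S(\epsilon)=1$ and
$$L_S(s\sigma)=\min\{L_S(s),\ D(s\sigma)L(s\sigma),\ S(P(s))(\sigma)\}.\tag{2}$$

**Definition 3.** A vector $o$ is *feasible* if some admissible supervisor satisfies $L_S(s)=D(s)K(s)$ for all $s$. The feasible vectors form the *feasible region* $R$, and $R_O$ is the set of those with support $O$.

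*Remark 1.* In [9] the factor is 0 on nonempty strings with empty projection. Then (2) vanishes on every string that begins with an unobservable event, although the target $DK$ need not. We therefore use the value 1. The two conventions give the same feasible vectors whenever the plant cannot begin with an unobservable event, and in particular when $O=E$.

*Remark 2.* Theorem 1 of [9] also involves a marked language $L_m\ge K$. If $L_S=DK$, the marked closed loop $L_{S,m}=\min\{L_S,L_m\}$ equals $L_S$, so $S$ is nonblocking in the usual sense. Definition 7 of [9] asks instead that $L_S(s)=D(s)\sup_tL_{S,m}(st)$ for $s\ne\epsilon$. This implies $L_S(s)\le D(s)L_S(s)$, and so forbids completely every event whose degree lies strictly between 0 and 1. We do not impose that requirement.

Put
$$e(s,\sigma)=\max\Big\{u(\sigma),\ \max_{P(t)=P(s)}K(t\sigma)\Big\},\qquad M(s,\sigma)=\min\{L(s\sigma),e(s,\sigma)\}.$$
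These numbers depend on $o$ only through $O$, and $M(s,\sigma)\ge K(s\sigma)$.

Inequality (3) below is the conjunction of the fuzzy controllability and observability conditions of [9]. The lemma is essentially the unmarked part of [9, Theorem 1]. We prove it by rescaling the supervisor of [6].

**Lemma 1.** A vector $o$ is feasible if and only if, for all $s$ and $\sigma$,
$$\min\{D(s)K(s),\ D(s\sigma)M(s,\sigma)\}\le D(s\sigma)K(s\sigma).\tag{3}$$

*Proof.* Let $S$ be admissible with $L_S\ge DK$. If $P(t)=P(s)$, then $S(P(s))(\sigma)\ge L_S(t\sigma)\ge D(s\sigma)K(t\sigma)$. Together with (1) and (2), this gives
$$L_S(s\sigma)\ge\min\{L_S(s),\ D(s\sigma)M(s,\sigma)\}.\tag{4}$$
When $L_S=DK$, this is (3).

Conversely, put $S^*(P(s))(\sigma)=D(s\sigma)e(s,\sigma)$. The right side depends only on $P(s)$ and $\sigma$. The supervisor $S^*$ is admissible and satisfies (4) with equality. Induction on length gives $L_{S^*}\ge DK$ in all cases, and $L_{S^*}=DK$ when (3) holds. ∎

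## III. The Feasible Region

Fix a support $O\subseteq E$. We first isolate the pairs at which (3) can fail.

**Definition 4.** A pair $(s,\sigma)$ is *critical* if $K(s)>0$ and $M(s,\sigma)>K(s\sigma)$. It is *fatal* if, in addition, $K(s\sigma)<K(s)$.

Intuitively, at a critical pair the supervisor cannot restrict $\sigma$ enough, so it must rely on a restriction imposed earlier in $s$. At a fatal pair even that is insufficient. Neither notion depends on the values of $o$ within $O$.

A *closure system* on $O$ is a family of subsets that contains $O$ and is closed under intersection. Its members are called *closed*, and $\mathrm{cl}(Z)$ is the least closed superset of $Z$. A set $Z$ *respects the rule* $A\to\sigma$ if $A\subseteq Z$ implies $\sigma\in Z$. The sets respecting a family of rules form a closure system. Every closure system is obtained in this way from the rules with $\sigma\in\mathrm{cl}(A)\setminus A$, which we call *its rules*; see [13].

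**Definition 5.** For a closure system $\mathcal C$ on $O$, let $R(\mathcal C)$ be the set of vectors with support $O$ all of whose cuts lie in $\mathcal C$. Let $\mathcal C_O$ be the closure system defined by the rules $A(s)\to\sigma$, where $(s,\sigma)$ is critical and $\sigma\in O$.

All cuts of $o$ respect $A\to\sigma$ if and only if
$$o(\sigma)\ge\min_{a\in A}o(a).\tag{5}$$
Inequalities of this form are known in scheduling as AND/OR precedence constraints [14].

**Theorem 1** (*Feasible Region Theorem*). If there is a fatal pair for $O$, then $R_O=\emptyset$. Otherwise $R_O=R(\mathcal C_O)$.

*Proof.* Inequality (3) holds at every noncritical pair. At a critical pair, the second term of the minimum exceeds the right side, because $D(s\sigma)>0$. There (3) is equivalent to
$$D(s)K(s)\le D(s\sigma)K(s\sigma).$$
We have $D(s)\ge D(s\sigma)>0$, $K(s)\ge K(s\sigma)$ and $K(s)>0$. So this inequality holds exactly when $K(s\sigma)=K(s)$ and $D(s\sigma)=D(s)$. The first equality says that the pair is not fatal. The second is automatic if $\sigma\notin O$, and is (5) with $A=A(s)$ if $\sigma\in O$. ∎

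Thus, although the degrees enter (3) through products, feasibility depends only on how they are ranked among themselves and against 0 and 1. Moreover, $R_O$ is nonempty if and only if it contains $\mathbf 1_O$.

**Corollary 1** (*Least upgrade*). Suppose that $\mathbf 1_O$ is feasible and $o$ has support $O$. Among the feasible vectors $o'\ge o$ with support $O$ there is a least one. It is given by
$$o^*(\sigma)=\max\{\theta\in(0,1]:\sigma\in\mathrm{cl}(o_\theta)\},\qquad\sigma\in O,\tag{6}$$
where the closure is taken in $\mathcal C_O$.

*Proof.* The cut $o_\theta$ is constant on each interval $(\theta',\theta'']$ between consecutive numbers among 0, 1 and the values of $o$. Hence the maximum exists. The cuts of $o^*$ are the closed sets $\mathrm{cl}(o_\theta)$, so $o^*$ is feasible and $o^*\ge o$. If $o'\ge o$ lies in $R_O$, then $o'_\theta$ is closed and contains $o_\theta$. It therefore contains $o^*_\theta$. ∎

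In particular, $o^*$ is a cheapest upgrade of the installed sensors for every nondecreasing cost function.

**Example 1.** Let $E=\{a,b,c,h\}$, $O=\{a,b,c\}$ and $u=0$. Let $L$ be 1 on the prefixes of $ac$, $bc$, $ahc$ and $bhc$, and 0 elsewhere. Let $K=L/2$ on strings containing $h$, and $K=L$ on the others. The critical pairs are $(ah,c)$ and $(bh,c)$, and neither is fatal. So $R_O$ is described by
$$o(c)\ge\max\{o(a),o(b)\}.$$
The degrees $(0.5,0.5,0.5)$ on $(a,b,c)$ are feasible. Improving the second sensor gives $(0.5,0.9,0.5)$, which is infeasible. Its least upgrade is $(0.5,0.9,0.9)$.

*Remark 3.* Least upgrades also exist when the specification need only be met approximately. For $\gamma\ge1$, call $o$ *$\gamma$-feasible* if some admissible $S$ has $DK\le L_S\le\gamma DK$. By (4), this holds exactly when $L_{S^*}\le\gamma DK$, that is, when every nonempty $s=a_1\cdots a_l$ satisfies
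$$\min_i D(a_1\cdots a_i)M(a_1\cdots a_{i-1},a_i)\le\gamma D(s)K(s).$$
Both sides commute with infima of vectors that have support $O$ and lie above a given vector with that support. So a least $\gamma$-feasible upgrade exists whenever $\mathbf 1_O$ is $\gamma$-feasible.

The next lemma supplies the systems used in the converse results.

**Lemma 2.** Let $W\subseteq E^*$ be finite, nonempty and prefix-closed, and let $f:E\to(0,1]$ satisfy $f\ge u$. Let $f(s)$ be the minimum of $f$ over the events of $s$, with $f(\epsilon)=1$. Let $L$ be the indicator of $W$ and $K(s)=f(s)L(s)$. Then, for every $O$, there is no fatal pair, and $(s,\sigma)$ is critical if and only if $s\sigma\in W$ and $e(s,\sigma)>f(s)$.

*Proof.* Both languages are generated by deterministic automata on the tree $W$. If $s\sigma\notin W$, then $M(s,\sigma)=0$. Otherwise $M(s,\sigma)=e(s,\sigma)\le f(\sigma)$ and $K(s\sigma)=\min\{f(s),f(\sigma)\}$. The pair is then critical exactly when $e(s,\sigma)>f(s)$. In that case $f(\sigma)>f(s)$, so $K(s\sigma)=K(s)$. ∎

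We next ask which sensors can be chosen without knowing the plant.

**Definition 6.** Fix $u$. A vector with support $O$ is *universal* if it is feasible for every system $(G,H,u)$ for which $\mathbf 1_O$ is feasible.

**Theorem 2.** If $u(h)=1$ for all $h\notin O$, then a vector $o$ with support $O$ is universal if and only if
$$u(a)<u(b)\ \Longrightarrow\ o(a)\le o(b)\qquad(a,b\in O).\tag{7}$$
If $u(h)<1$ for some $h\notin O$, then $\mathbf 1_O$ is the only universal vector with support $O$.

*Proof.* Suppose that $u=1$ outside $O$, that (7) holds, and that there is no fatal pair. Let $(s,\sigma)$ be critical with $\sigma\in O$, and put $\kappa=K(s)=K(s\sigma)<1$. Let $ra$, with $a\in E$, be the shortest prefix of $s$ such that $K(ra)=\kappa$.

Since $K(r)>\kappa$, the pair $(r,a)$ would be fatal if it were critical. Hence $M(r,a)\le\kappa$. As $L(ra)\ge L(s\sigma)>\kappa$, we get $e(r,a)\le\kappa$. In particular $u(a)\le\kappa<1$, so $a\in O$.

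Every $t$ with $P(t)=P(s)$ therefore has a prefix $t'a$ with $P(t')=P(r)$, and $K(t\sigma)\le K(t'a)\le\kappa$. Since $e(s,\sigma)>\kappa$, it follows that $u(\sigma)>\kappa\ge u(a)$. By (7), $o(\sigma)\ge o(a)\ge D(s)$. Theorem 1 shows that $o$ is feasible.

For the necessity of (7), let $a,b\in O$ with $u(a)<u(b)$. Apply Lemma 2 with $W=\{\epsilon,a,ab\}$, $u(a)<f(a)<u(b)$, and $f=1$ elsewhere. The pair $(a,b)$ is critical, which forces $o(b)\ge o(a)$.

Finally, let $h\notin O$ have $u(h)<1$, and let $b\in O$. Apply Lemma 2 with $W=\{\epsilon,b,h,hb\}$, $u(h)<f(h)<1$, and $f=1$ elsewhere. Since $K(b)=1$, the pair $(h,b)$ is critical. Its rule $\emptyset\to b$ forces $o(b)=1$. ∎

We can now say exactly which regions occur.

**Theorem 3** (*Realization Theorem*).

(a) If $O\ne E$, the nonempty sets $R_O$ of systems over $E$ are exactly the sets $R(\mathcal C)$, where $\mathcal C$ is any closure system on $O$.

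(b) If $O=E$, they are exactly the sets $R(\mathcal C)$ for which $\mathcal C$ contains a chain $\emptyset=Z_0\subsetneq Z_1\subsetneq\cdots\subsetneq Z_{|E|}=E$.

(c) Every feasible region has the following two properties:

- (i) for each $O$, its vectors with support $O$ form either the empty set or a set $R(\mathcal C)$;
- (ii) it is closed under changing a coordinate from 0 to 1.

Conversely, let $X\subseteq[0,1]^E$ satisfy (i) and (ii), and let $x,h$ be two new events. Then there is a system over $E\cup\{x,h\}$ in which $o$, extended by $o(x)=1$ and $o(h)=0$, is feasible if and only if $o\in X$.

Deterministic automata suffice for all these realizations.

*Proof.* See Appendix A. ∎

## IV. Testing Feasibility and Computing the Least Upgrade

### A. The Test

We combine two standard devices: cutting a max-min automaton at a level [15], and following two strings with the same projection in a product graph [16]. Only one automaton, at one level at a time, has to be determinized.

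Let $\Lambda$ be the set of positive numbers among the entries of $G$ and $H$ and the values of $u$, and put $\mu=\min\Lambda$. All positive values of $K$, $L$ and $M$ lie in $\Lambda$. For $\lambda\in\Lambda$, let $G_\lambda$ and $H_\lambda$ be the NFAs that retain the initial states and transitions of degree at least $\lambda$. Thus $K(s)\ge\lambda$ if and only if $H_\lambda$ has a run on $s$, and similarly for $L$. Let $H_\lambda^+$ be $H_\lambda$ with an extra initial state $\bot$ that loops on every event.

**Step 1.** For $\lambda\in\Lambda$ and $\nu\in\{\lambda,\mu\}$, build the reachable part of the following graph $\Gamma(\lambda,\nu)$. A vertex $(Y,p,q,r)$ consists of a set of states of $H_\lambda$ and one state each of $H_\nu$, $G_\lambda$ and $H_\lambda^+$. It is initial if $Y$ is the set of initial states and $p,q,r$ are initial. There are three kinds of edges.

- An edge labelled $a\in O$ replaces $Y$ by the set of its $a$-successors and moves $p,q,r$ along $a$-transitions.
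- An edge labelled $a\notin O$ does the same to $Y,p,q$ and leaves $r$ unchanged.
- An unlabelled edge moves only $r$, along an event outside $O$.

A vertex is *$\sigma$-terminal* if all of the following hold:

- no state of $Y$ has a $\sigma$-transition in $H_\lambda$;
- $q$ has a $\sigma$-transition in $G_\lambda$;
- either $u(\sigma)\ge\lambda$, or $r\ne\bot$ and $r$ has a $\sigma$-transition in $H_\lambda$.

**Step 2.** If some $\Gamma(\lambda,\lambda)$ has a reachable terminal vertex, report that $R_O=\emptyset$ and stop.

**Step 3.** Let $\theta$ range over 1 and the positive values of $o$. Start with $Z=o_\theta$. Search all the graphs $\Gamma(\lambda,\mu)$ from their initial vertices, avoiding edges with labels in $O\setminus Z$. Add to $Z$ every $\sigma\in O$ for which a $\sigma$-terminal vertex is found. Repeat until $Z$ is stable, and record it as $\mathrm{cl}(o_\theta)$. Output $o^*$ from (6), and report that $o$ is feasible if and only if $o^*=o$.

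**Theorem 4.** Steps 1–3 decide feasibility, and compute the least upgrade whenever $R_O\neq\emptyset$. If $H$ has $n$ crisp states and $m_1$ reachable fuzzy states, they take time $\min\{2^n,m_1\}$ times a polynomial in the input size. If $H$ is deterministic, they take polynomial time for any $G$.

*Proof.* Consider the paths of $\Gamma(\lambda,\nu)$ that start at an initial vertex and are labelled $s$. Their endpoints are exactly the vertices $(Y,p,q,r)$ such that $Y$ is the set of all states reached by $H_\lambda$ on $s$, the states $p$ and $q$ are reached on $s$, and $r$ is reached on some $t$ with $P(t)=P(s)$. Hence one of these endpoints is $\sigma$-terminal if and only if
$$K(s)\ge\nu\quad\text{and}\quad K(s\sigma)<\lambda\le M(s,\sigma).\tag{8}$$

With $\nu=\lambda$, condition (8) holds for some $\lambda\in\Lambda$ exactly when $K(s\sigma)<\min\{K(s),M(s,\sigma)\}$, that is, when $(s,\sigma)$ is fatal. This justifies Step 2.

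With $\nu=\mu$, it holds for some $\lambda$ exactly when $(s,\sigma)$ is critical. A path labelled $s$ avoids $O\setminus Z$ exactly when $A(s)\subseteq Z$. So each round of Step 3 applies precisely those defining rules of $\mathcal C_O$ whose premises lie in $Z$. After at most $|O|+1$ rounds it yields the closure. Theorem 1 and Corollary 1 now give correctness.

There are polynomially many graph searches. Each reachable $Y$ is the $\lambda$-cut of a reachable fuzzy state of $H$, so it takes at most $\min\{2^n,m_1\}$ values in each graph. If $H$ is deterministic, then $|Y|\le1$. The other components take polynomially many values. ∎

*Remark 4.* The count given in [9] is $O(m_1m_2|E|)$, where $m_2\ge m_1$ is the number of reachable pairs of fuzzy states. One has $m_1=n!$ when the initial entries of $H$ are distinct and its events are permutation matrices generating the symmetric group. In Theorem 4 the plant and the number of membership values contribute only polynomial factors.

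### B. Optimality of the Test

SETH [17] asserts that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

We use the Sparsification Lemma [18]. It states that for all $k$ and $\eta>0$ there is a constant $\Delta$ with the following property. Any $k$-CNF formula on $N$ variables can be rewritten, in time $2^{\eta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\eta N}$ $k$-CNF formulas on the same variables, each with at most $\Delta N$ clauses.

**Lemma 3.** Fix $k$ and $\Delta$. Given a $k$-CNF formula with $N$ variables and at most $\Delta N$ clauses, one can construct in polynomial time an NFA over $\{0,1\}$ with $N+O(N^{3/4}\log N)$ states that accepts every word if and only if the formula is unsatisfiable.

*Proof.* See Appendix B. ∎

**Theorem 5.** Unless SETH fails, there is no $\delta>0$ for which either of the following problems can be solved in time $O(2^{(1-\delta)n})$:

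(a) deciding whether an $n$-state NFA over $\{0,1\}$ accepts every word;

(b) deciding feasibility when $H$ has $n$ crisp states.

Unconditionally, deciding feasibility is PSPACE-complete. Both hardness statements for feasibility hold with four events and fixed $G$, $u$ and $o$, even when $\mathbf 1_E$ is known to be feasible.

*Proof.* Suppose that (a) has such an algorithm, where we may assume $\delta<1$. Sparsify with $\eta=\delta/3$ and apply Lemma 3 to each resulting formula. For every $k$, this decides satisfiability in time $2^{\delta N/3+(1-\delta)N+o(N)}=O(2^{(1-\delta/2)N})$, contrary to SETH.

We reduce (a) to (b) with three extra states. Let $E=\{0,1,a,b\}$. The plant is crisp. It has states $g_0,g_1,g_2$, initial state $g_0$, loops on $0$ and $1$ at $g_0$, and transitions $g_0\xrightarrow{a}g_1\xrightarrow{b}g_2$. Put $u(b)=1$ and $o(b)=1/2$, with $u=0$ and $o=1$ on the other events.

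Given an NFA $\mathcal A$, form $H$ from the disjoint union of $G$ and $\mathcal A$, with degree 1 on all their initial states and transitions. Lower the degree of $g_0\xrightarrow{a}g_1$ to $1/2$. Add an $a$-transition of degree 1 from each accepting state of $\mathcal A$ to $g_1$. For $w\in\{0,1\}^*$ we then have $K(w)=1$. The common value of $K(wa)$ and $K(wab)$ is 1 if $\mathcal A$ accepts $w$, and $1/2$ otherwise.

Since $O=E$, the critical pairs are exactly the pairs $(wa,b)$ with $w$ rejected. None is fatal, so $\mathbf 1_E$ is feasible. Each violates (5), so $o$ is feasible if and only if $\mathcal A$ accepts every word.

Problem (a) is PSPACE-hard [19], and hence so is feasibility. Finally, vertices of the graphs in Step 1 have polynomial size, and adjacency can be checked in polynomial time. By Savitch's theorem, the searches can be done in polynomial space. ∎

### C. Applications

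We first return to the treatment example of [9].

**Example 2.** In [9, Example 4] both automata have initial vector $[0.9,\,0]$, and
$$a=\begin{bmatrix}0.9&0.4\\0&0.4\end{bmatrix},\quad b=\begin{bmatrix}0.4&0.9\\0&0.4\end{bmatrix},\quad c_G=\begin{bmatrix}0.4&0\\0.4&0.9\end{bmatrix},\quad c_H=\begin{bmatrix}0.2&0\\0.2&0.9\end{bmatrix}.$$
On $(a,b,c)$ the degrees are $u=(0.1,0.1,0.2)$ and $o=(0.4,0.6,0)$.

Strings beginning with $c$ have $L=0.4$ and $K=0.2$. All other strings have $K=L\ge0.4$. Since $e(\epsilon,c)=0.2$, there is no fatal pair. Every pair $(s,\sigma)$ with $s$ beginning with $c$ and $\sigma\in\{a,b\}$ is critical, as $t=P(s)$ shows.

The pairs $(ca,b)$ and $(cb,a)$ force $o(a)=o(b)$, under either convention of Remark 1. Under ours, $(c,a)$ and $(c,b)$ further force the common value to be 1. The given vector is therefore infeasible. Explicitly, the observability inequality of [9] at $s=cb$, $t=b$, $\sigma=a$ would require
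$$\min\{0.6\cdot0.2,\ 0.4\cdot0.4,\ 0.4\cdot0.4\}=0.12\ \le\ 0.4\cdot0.2=0.08 .$$

The test of [9, Proposition 2] accepts this vector. It checks one string for each pair of fuzzy states, and $cb$ is represented there by $ca$. These strings reach the same pair but have different factors $D$.

Our second application is to a fixed stock of sensors. In the *assignment problem* we are given a system, a set $O$, and a multiset of $|O|$ degrees in $(0,1]$. We ask whether the degrees can be distributed over $O$ so as to form a feasible vector.

**Corollary 2.** For deterministic $H$, the assignment problem is NP-complete, even with one unobservable event and degrees in $\{1/2,1\}$. It is solvable in polynomial time if $u=1$ outside $O$, or if the degrees are pairwise distinct.

*Proof.* Membership in NP follows from Theorem 4. For hardness, take a clique instance with vertex set $V$, edge set $F$ and size $k$, where $k\le|V|$ and $\binom k2\le|F|$. Give each vertex a block of $|F|+1$ events, with rules by which they all imply one another. Give each edge one event, which implies the blocks of both its ends. A closed set of size $k(|F|+1)+\binom k2$ must consist of $k$ blocks and $\binom k2$ edge events, so one exists exactly when there is a $k$-clique. The construction for Theorem 3(a) realizes these rules in polynomial size with one unobservable event. Let the stock contain $k(|F|+1)+\binom k2$ ones, with all other degrees equal to $1/2$.

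For the polynomial cases, first check that $\mathbf 1_O$ is feasible. If $u=1$ outside $O$, sorting the degrees in the order of $u$ succeeds by Theorem 2.

If the degrees are distinct, let $j=1$ when the stock contains 1, and $j=0$ otherwise. A solution is then the same as a chain of closed sets $Z_j\subset\cdots\subset Z_{|O|}=O$ with $|Z_i|=i$. We use a greedy argument of the kind found in [14]. Starting from $O$, repeatedly delete any element whose removal leaves a closed set. If a chain exists, this cannot stop at a closed set $Z$ with $|Z|>j$. Indeed, for the least $i$ with $Z\subseteq Z_i$, the set $Z\cap Z_{i-1}$ is closed and has exactly one element fewer than $Z$. ∎

## V. Concluding Remarks

We have determined which degrees of observability admit a supervisor for the generated behavior of a max-min FDES. The support decides whether any choice of degrees can work. Within a workable support, the cuts must be closed sets of a closure system. This description gives least upgrades, a plant-independent design rule, and a test whose exponential base is optimal under SETH.

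The proof of Theorem 1 uses only that $K\le L$ and that these languages do not increase along strings. With a supremum in the definition of $e$, it also covers max-product automata, although the test does not. We have not determined the complexity of computing the approximate upgrades of Remark 3. The feasible region for several supervisors, each with its own degrees, is also left open.

## Appendix A. Proof of Theorem 3

For each set $A$ of events, let $w_A$ be a word that lists its elements once each.

**(a)** Necessity is Theorem 1. For the converse, take any list of rules $A\to\sigma$ with $A\subseteq O$ and $\sigma\in O\setminus A$, and choose $h\notin O$. Let $W$ consist of $\epsilon$ and the prefixes of $w_A\sigma$ and $w_Ah\sigma$, over all listed rules. Apply Lemma 2 with $u=0$, $f(h)=1/2$, and $f=1$ elsewhere.

A critical pair $(s,\sigma)$ has $f(s)<1$, so it equals $(w_Ah,\sigma)$ for a listed rule. Every such pair is critical, because $P(w_A)=P(w_Ah)$ and $K(w_A\sigma)=1$. Hence $\mathcal C_O$ is defined by exactly the listed rules.

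**(b)** Suppose that $R_E\ne\emptyset$. Choose an injective vector with values in $(0,1)$ that satisfies (7). It is feasible by Theorem 2, and its cuts form the required chain in $\mathcal C_E$.

Conversely, let $\mathcal C$ contain such a chain. Number the events $a_1,\dots,a_m$ so that each set $\{a_i,\dots,a_m\}$ is closed. Put $f(a_i)=u(a_i)=i/m$, and let each $w_A$ list $A$ in decreasing order of $u$. Let $W$ consist of $\epsilon$ and the prefixes of $w_A\sigma$, over the rules of $\mathcal C$.

In Lemma 2 we now have $e(s,\sigma)=u(\sigma)$. So $(s,\sigma)$ is critical exactly when $s\sigma\in W$ and $u(\sigma)>f(s)$. This never happens when $s\sigma$ is a prefix of some $w_A$.

Now consider a rule $A\to\sigma$ of $\mathcal C$. Since $\emptyset$ is closed, $A$ is nonempty. Let $a_i$ be its element of least index. Then $\sigma\in\mathrm{cl}(A)\subseteq\{a_i,\dots,a_m\}$ and $\sigma\ne a_i$, so $u(\sigma)>u(a_i)=f(w_A)$. Thus the critical pairs are exactly the pairs $(w_A,\sigma)$, and $\mathcal C_E=\mathcal C$.

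**(c)** Property (i) is Theorem 1. Changing a coordinate from 0 to 1 leaves $D$ unchanged and refines the relation $P(s)=P(t)$. It cannot increase $M$, so it preserves (3). This proves (ii).

Let $X$ satisfy (i) and (ii), and let $X_O$ be the set of its vectors with support $O$. If $X=\emptyset$, take a deterministic system with $u(x)=L(x)=1$ and $K(x)=0$, so that $(\epsilon,x)$ is fatal. Otherwise $X_E\ne\emptyset$ by (ii).

Put $y_O=w_{E\setminus O}$. Create the following gadgets, each with its own index $i\ge1$.

- For each $O$ with $X_O=R(\mathcal C)$ and each rule $A\to\sigma$ of $\mathcal C$, take the words $x^iw_Ah\sigma$ and $x^iw_Ay_O\sigma$.
- For each $O$ with $X_O=\emptyset$, take the words $x^ih$ and $x^iy_Oh$. Here $y_O\ne\epsilon$.

Let $u=0$, and let $L$ be the indicator of $\epsilon$ and the prefixes of these words. Put $K=L$ on strings without $h$ and $K=L/2$ on strings with $h$, except that $K(x^ih)=0$ in gadgets of the second kind. Both languages are generated by deterministic tree automata.

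Let $o$ have support $O'\subseteq E$, and extend it by $o(x)=1$ and $o(h)=0$. At a critical pair $(s,\tau)$ we have $K(s\tau)<L(s\tau)$, so $s\tau$ contains $h$. Since $x$ is observed, any $t\tau$ with $P(t)=P(s)$ and $K(t\tau)>0$ belongs to the same gadget as $s\tau$. There are three cases.

1. If $\tau=h$ and $K(sh)=1/2$, the pair is not critical, since $K(th)\le1/2$ for all $t$.
2. The pair $(x^i,h)$ in a gadget of the second kind is critical exactly when $P(y_O)=\epsilon$, that is, when $O'\subseteq O$. It is then fatal.
3. The pair $(x^iw_Ah,\sigma)$ in a gadget of the first kind is never fatal. It is critical exactly when some $t$ with the same projection has $K(t\sigma)=1$. As $\sigma$ occurs in neither $w_A$ nor $y_O$, the only candidate is $t=x^iw_Ay_O$. So the condition is again $O'\subseteq O$.

For $O\supseteq O'$, let $o^O\in[0,1]^E$ be obtained from $o$ by raising the coordinates in $O\setminus O'$ to 1. The constraint contributed by case 3 is exactly (5) for the vector $o^O$ and the rule $A\to\sigma$. By Theorem 1, the extended vector is feasible if and only if $o^O\in X$ for every $O\supseteq O'$. For $O=O'$ this says that $o\in X$, and the remaining conditions then follow from (ii). ∎

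## Appendix B. Proof of Lemma 3

As in [19], the automaton will accept all incorrect encodings. Two further ingredients are adapted from other settings. One is to repeat all checks until a monotonically changing assignment stabilizes [20]. The other is the square-root saving of nondeterministic automata on finite tables; see [21].

**Encoding.** We may assume that the formula has a clause and has no empty clause. By repeating literals and clauses, we may also assume that there are $m=O(N)$ clauses with exactly $k$ literals each, where $m$ and $k$ are powers of two.

Let $r$ be the power of two with $N^{3/4}\le r<2N^{3/4}$. Put $b=\lceil N/r\rceil$, and let $T$ be the least power of two exceeding $rb$. After adding unused variables, name the variables $x_{j,p}$ with $0\le j<r$ and $0\le p<b$. Literal $i$ of clause $c$ asserts that $x_{J(c,i),\Pi(c,i)}=V(c,i)$, for suitable functions $J$, $\Pi$ and $V$.

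A *record* is a binary word with fixed-width fields
$$(\rho,\ c,\ j;\quad i,\ z,\ p,\ v;\quad d_0,\dots,d_{b-1}).$$
Here $\rho<T$, $c<m$, $j<r$, $i<k$ and $z<r$. The field $p$ has $\lceil\log_2b\rceil$ bits, while $v$ and the *data bits* $d_0,\dots,d_{b-1}$ are single bits. A record has length $\ell=b+O(\log N)=O(N^{1/4})$. Its *clock* is the binary number formed by concatenating $\rho$, $c$ and $j$, with $j$ least significant.

A word is *valid* if it is a nonempty concatenation of records satisfying the following conditions.

- **(V1)** The first clock is all zeros and the last is all ones. Each clock after the first is its predecessor plus one modulo $Tmr$.
- **(V2)** If a record with $j\ne0$ has a predecessor, the two have the same field $i$.
- **(V3)** In each record, $z=j\oplus J(c,i)$, $p=\Pi(c,i)$ and $v=V(c,i)$, where $\oplus$ is bitwise exclusive or.
- **(V4)** If $z=0$ and $p<b$, then $d_p=v$.
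- **(V5)** If a data bit is 1, then the bit $r\ell$ positions later, if present, is also 1.

**A valid word exists exactly when the formula is satisfiable.** Given a satisfying assignment, run through all clock values once. In each record, take $i$ to be the first true literal of clause $c$, fill in $z,p,v$ by (V3), and take the values of $x_{j,0},\dots,x_{j,b-1}$ as data. The resulting word is valid.

Conversely, by (V1), a valid word begins with $Tmr$ records that carry all clock values in order. The data bits of the $r$ records with given $(\rho,c)$ form an assignment $\alpha_{\rho,c}$. By (V2), these records share one value of $i$. Applying (V3) and (V4) to the record with $j=J(c,i)$ shows that $\alpha_{\rho,c}$ satisfies clause $c$.

By (V5), the successive assignments are coordinatewise nondecreasing, so they change at most $rb$ times. Since $T>rb$, there is a $\rho$ for which $\alpha_{\rho,c}$ does not depend on $c$. This assignment satisfies every clause.

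**An automaton for the invalid words.** We allow empty moves, which can be removed without adding states. A cycle of $\ell$ states, with initial state 0, counts the letters modulo $\ell$. All its states except 0 are accepting. One isolated initial accepting state handles the empty word. This accepts every word whose length is not a positive multiple of $\ell$.

We add an accepting sink and three kinds of detectors for violations of (V1)–(V5). Unless stated otherwise, a detector is entered by an empty move from state 0 of the cycle, has no accepting states of its own, and ends in the sink.

*1) Conditions (V1), (V2) and (V4).* A *pattern* prescribes the bits at some positions of one record or of two consecutive records. It is detected by a path with $O(\ell)$ states.

A clock increment is wrong exactly when one of two things happens at some bit. Either the bit stays unchanged although all lower bits of the old clock are 1, or it changes although one of them is 0. This gives $O(\log^2N)$ patterns.

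A wrong first clock needs $O(\log N)$ patterns, whose paths start at initial states instead of being entered from the cycle. A wrong last clock needs $O(\log N)$ patterns, whose paths read a whole record and end in an accepting state with no outgoing transitions.

Violations of (V2) need $O(\log N)$ patterns, each specifying a nonzero bit of $j$ and a changed bit of $i$. Violations of (V4) need $2b$ patterns, one for each choice of $p$ and $v$. In total, these detectors have $O(\ell(b+\log^2N))=O(N^{1/2})$ states.

*2) Condition (V3).* Fix one of the $O(\log N)$ bits of $z,p,v$. Whether it is wrong depends only on that bit, the fields $c$ and $i$, and at most one bit of $j$. These are $g\le\log_2(mk)+2$ positions of the record.

The detector counts positions and stores the first $\lceil g/2\rceil$ relevant bits. It then replaces them by a guess of the remaining relevant bits, allowing only guesses that complete the stored bits to a violation. Finally it checks the guess against the input. This takes $O(\ell2^{g/2})=O(N^{3/4})$ states. All these detectors together have $O(N^{3/4}\log N)$ states.

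*3) Condition (V5).* Use a single path $y_1,\dots,y_{r\ell}$ that advances on either letter. From each cycle state that is about to read a data bit, add a transition on 1 to $y_1$. From $y_{r\ell}$, add a transition on 0 to the sink. The number of new states is
$$r\ell=rb+O(r\log N)=N+O(N^{3/4}\log N).$$

On a nonempty concatenation of records, the automaton has an accepting run exactly when one of (V1)–(V5) fails. It therefore accepts exactly the invalid words. It has $N+O(N^{3/4}\log N)$ states, and its transitions can be listed in polynomial time. ∎
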